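# A trichotomy for solving complex symmetric linear equations assembled from small elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complex symmetric linear systems assembled, with arbitrary real scalings of the local unknowns, from a given family of element matrices of fixed order, not all diagonal. Each family has a width, equal to one, two or three, defined by inequalities on single elements. A splitting iteration with a diagonal multiplier and one positive definite solve per step can contract uniformly in its energy norm on all nonsingular assembled systems if and only if the family is sectorial or has width at most two. For semialgebraic families, the width also determines the complexity in exact arithmetic. At width one, a diagonal iteration suffices. At width two, the systems are equivalent, up to logarithmic factors, to real symmetric diagonally dominant systems and can be solved in nearly linear time. At width three, every nonsingular real sparse system reduces to an assembled system of proportional size.

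**Keywords:** complex symmetric matrix; splitting iteration method; Schur complement; diagonally dominant matrix; computational complexity

**MSC 2020:** 65F10, 65F08, 68Q25

## 1. Introduction

We study the nonsingular linear equations

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

where $W$ and $T$ are real symmetric and $\mathrm i=\sqrt{-1}$. Neither matrix is assumed to be semidefinite. Such equations arise in alternating current networks, structural dynamics and time-harmonic diffusion. In each of these applications, $A$ is a sum of small element matrices.

The Hermitian and skew-Hermitian splitting of Bai, Golub and Ng [7] led to many methods that replace (1.1) by real symmetric positive definite (SPD) systems. A representative one, in its simplest form, is the following.

**The PMHSS iteration method** [6]**:** Given $x^{(0)}$, compute

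$$(W+T)\bigl(x^{(\nu+1)}-x^{(\nu)}\bigr)=\frac{1-\mathrm i}{2}\bigl(b-Ax^{(\nu)}\bigr),\qquad \nu=0,1,2,\ldots$$

When $W$ and $T$ are positive semidefinite, its convergence factor is at most $\sqrt2/2$. The real-valued method [5], the CRI method [26] and the DSS method [28] use the same kind of hypothesis. Li, Cui, Huang and Xie [21] obtained the DDSS method by multiplying (1.1) by a scalar $1-\mathrm i\omega$ before splitting. For recent methods with one indefinite part, see [22], [27].

These works give sufficient conditions for convergence and take the inner solves as given. We address two remaining questions. For which kinds of elements can a multiplier give uniform convergence, even if it may differ from one equation to the next? For which kinds is the total work, including the inner solves, nearly linear?

**Definition 1.1.** Fix $k\geqslant2$. An *element family* is a finite or infinite set $\mathcal F$ of complex symmetric $k\times k$ matrices, at least one of which is not diagonal. A *wiring matrix* is a real matrix with at most one nonzero entry in each row. An *$\mathcal F$-matrix with $m$ elements* is a sum

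$$A=\sum_{a=1}^m R_a^\top F_aR_a,\qquad F_a\in\mathcal F, \tag{1.2}$$

where the $R_a\in\mathbb R^{k\times n}$ are wiring matrices.

Thus each local unknown is a real multiple of one global unknown. This allows positive weights, changes of units and signs, periodic identifications and homogeneous Dirichlet conditions. Smaller elements are padded with zeros.

**Definition 1.2.** For an angle $\theta$ and $F\in\mathcal F$, write $\mathrm e^{-\mathrm i\theta}F=H+\mathrm iS$ with $H,S$ real. The family is *sectorial* if there are $\theta$ and $C\geqslant1$ such that $\pm S\preceq CH$ for all $F\in\mathcal F$.

For $r\in\{1,2\}$, the family has *width at most $r$* if there are $\theta$ and $C\geqslant1$ such that every $F\in\mathcal F$ satisfies

$$M_F\preceq H\preceq CM_F,\qquad \pm(S-D_F)\preceq CM_F. \tag{1.3}$$

Here $D_F$ is some real diagonal matrix, and $x^\top M_Fx$ is some sum of squares of real linear forms, each involving at most $r$ variables. The *width* is the least such $r$. It is three if there is none.

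The usual semidefiniteness hypothesis, imposed on each element, makes a family sectorial. In (1.3), however, $D_F$ may be arbitrarily large and indefinite.

Theorem 3.1 shows that a one-step splitting with a diagonal multiplier can contract uniformly in its energy norm, over all nonsingular $\mathcal F$-matrices, exactly when $\mathcal F$ is sectorial or has width at most two. Theorem 3.2 gives a nearly linear time solver, in exact arithmetic, at width at most two. It also shows that every *semialgebraic* family of width three is as hard as general sparse linear equations. A family is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities in the real and imaginary parts of the entries. Every finite family is semialgebraic. The negative results concern all wirings, and do not exclude fast methods on particular meshes.

The closest earlier results treat individual classes. Spielman and Teng [25] solved real symmetric diagonally dominant systems in nearly linear time. Extensions cover matrices of factor width two [11], [15], scalar finite elements approximated one element at a time [4], [12], connection Laplacians [19] and directed Laplacians [13]. Howle and Vavasis [18] developed support-tree preconditioners for complex symmetric networks. Kyng and Zhang [20] proved that several structured classes are as hard as general systems; see also [3], [16]. We know of no earlier classification of all element families. Its form is modelled on Schaefer's dichotomy for satisfiability [24].

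Section 2 constructs the iteration used at width at most two. Section 3 proves the classification, Section 4 applies it to three examples, and Section 5 concludes.

We write $G(x)=x^\top Gx$ and $\|x\|_P=(x^*Px)^{1/2}$, and use $\|\cdot\|_P$ also for the induced norm. The Euclidean norm is $\|\cdot\|$, its condition number is $\kappa(\cdot)$, and $\mathbf 1$ is the vector of ones. SDD means real symmetric and diagonally dominant with nonnegative diagonal. For a real matrix $H\succeq0$ and an index set $J$, put

$$H^{[J]}(x)=\min\{H(y): y\text{ real},\ y_j=x_j\text{ for }j\in J\}.$$

This is the Schur complement of $H$ onto $J$. An *$\varepsilon$-solution* of (1.1) satisfies $\|b-Ax\|\leqslant\varepsilon\|b\|$, where $0<\varepsilon<1$. Real arithmetic, comparisons and elementary functions have unit cost. Constants in $O(\cdot)$ depend only on $\mathcal F$.

## 2. The VRS iteration method

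Let $\mathcal F$ have width $r\leqslant2$, and let $A$ be given in the form (1.2). After multiplying (1.1) by a scalar, we assume that $\theta=0$ and

$$\|A\|\leqslant1,\qquad \|A^{-1}\|\leqslant\kappa, \tag{2.1}$$

where $\kappa$ is known. Division by the Frobenius norm gives (2.1) for any $\kappa\geqslant\sqrt n\,\kappa(A)$.

Suitable matrices in (1.3) can be computed in $O(1)$ operations per element, at the price of a larger $C$. Indeed, every semidefinite form in the variables $J$ that is bounded by $H$ is bounded by $H^{[J]}$. Hence

$$\widetilde M_F=\binom kr^{-1}\sum_{|J|=r}H^{[J]}$$

lies between $\binom kr^{-1}M_F$ and $H$. Let $\widetilde D_F$ minimize $\operatorname{tr}\bigl((H^\dagger(S-D))^2\bigr)$ over real diagonal $D$ with $(S-D)\ker H=0$, where $H^\dagger$ is the pseudoinverse. This least squares problem has fixed size and value at most $kC^2$. Thus $\pm(S-\widetilde D_F)\preceq\sqrt k\,CH$. We use these matrices and enlarge $C$ accordingly.

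Summing over the elements gives

$$A=W+\mathrm i(T_0+V),\qquad M\preceq W\preceq CM,\qquad \pm T_0\preceq CM, \tag{2.2}$$

where $V$ is real diagonal and $M$ is a sum of semidefinite blocks of order at most $r$. Let $\langle M\rangle$ be obtained by replacing each off-diagonal entry $m_{jl}$ by $-|m_{jl}|$. Collecting the blocks that belong to the same pair of indices shows that $\langle M\rangle\succeq0$.

A scalar multiplier cannot in general handle both signs of $V$. We therefore replace the factor $1-\mathrm i\omega$ of [21] by $I-\mathrm i\omega\Phi$, with $\Phi=\operatorname{diag}(\phi)$ real. This gives a variable-rotation splitting (VRS).

**The VRS iteration method:** Starting from $x^{(0)}=0$, compute

$$P\bigl(x^{(\nu+1)}-x^{(\nu)}\bigr)=\alpha(I-\mathrm i\omega\Phi)\bigl(b-Ax^{(\nu)}\bigr),\qquad \nu=0,1,2,\ldots \tag{2.3}$$

**Algorithm 2.1.** Construction of the VRS iteration:

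*Step 1:* Form $M$ and $V$. Set

$$\omega=\frac1{20C^2},\qquad \alpha=\frac{\omega}{200C^2},\qquad t=\frac{\omega^2}{2048C^2\kappa}.$$

*Step 2:* Find $u>0$ with $(\langle M\rangle+tI)u\in[2,4]^n$. Put $X=\operatorname{diag}(u)$, $\widehat M=X(M+tI)X$ and $v=XVX\mathbf 1$. Let $L$ be the graph Laplacian with weights $w_{jl}=|\widehat m_{jl}|$, $j\ne l$.

*Step 3:* Find $\phi\in[-1,1]^n$ such that $\mu=v-L\phi$ satisfies

$$\phi_j\mu_j\geqslant\tfrac12|\mu_j|-1,\qquad j=1,\ldots,n. \tag{2.4}$$

*Step 4:* Put $P=X^{-1}\widehat PX^{-1}$, where

$$\widehat P=\widehat M+\Gamma+U,\qquad \Gamma=\operatorname{diag}\Bigl(\tfrac12\sum_{l\ne j}w_{jl}(\phi_j-\phi_l)^2\Bigr),\qquad U=\operatorname{diag}(|\mu_j|).$$

Step 2 implies $u_j\geqslant2/(m_{jj}+t)\geqslant1$. Therefore

$$\rho_j:=\widehat m_{jj}-\sum_{l\ne j}w_{jl}=u_j\bigl((\langle M\rangle+tI)u\bigr)_j\geqslant2. \tag{2.5}$$

So $\widehat P$ is SPD and SDD, and each step of (2.3) requires two real SDD solves.

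Bounded multipliers for Schrödinger operators with complex potentials appear in Almog and Helffer [2]. Controlling an indefinite potential by writing it as a divergence is an idea of Maz'ya and Verbitsky [23]. Steps 3 and 4 combine discrete forms of these ideas.

## 3. Convergence property and complexity

### 3.1. Convergence of the VRS method

The first lemma uses continuation in a diagonal shift, as in [1], and Newton steps controlled in the maximum norm, as in [14].

**Lemma 3.1.** *Under the assumptions of Section 2, Steps 2 and 3 can be carried out with $O(\log^2(2n\kappa))$ SDD solves and $O(m)$ further operations per solve. Each matrix has $O(m)$ nonzero entries, and relative accuracy $(2n\kappa)^{-O(1)}$ suffices.*

*Proof.* For $s>0$, the matrix $M_s=\langle M\rangle+sI$ is SPD with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. If $M_su\in[2,4]^n$, then

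$$2/(1+s)\leqslant u_j\leqslant4\sqrt n/s,$$

and $\operatorname{diag}(u)M_s\operatorname{diag}(u)$ is SDD.

Start with the least $s\geqslant n$ of the form $2^at$, with $a$ an integer. Then $M_s$ is already SDD. Once an SDD scaling of $M_{2s}$ is known, use the iteration $M_{2s}z^+=sz+3\cdot\mathbf 1$. It contracts by a factor of at most $1/2$, so it gives $u$ with $M_su\in[2,4]^n$ in $O(\log(2n\kappa))$ steps. Halving $s$ until it reaches $t$ completes Step 2.

For Step 3, put $\Theta=64Cn/t^2$ and $K=2\log\Theta$. Then $\|v\|_\infty,\|L\|_\infty\leqslant\Theta$. For $s>0$, consider the equation

$$L\psi+s\sinh\psi=Kv, \tag{3.1}$$

with $\sinh$ applied componentwise. It characterizes the minimizer of a strongly convex function, so it has a unique solution $\psi_s$, smooth in $s$. At a component of largest modulus we obtain $s\sinh\|\psi_s\|_\infty\leqslant K\Theta$.

At any point $\psi$, the Jacobian $\mathcal J=L+s\operatorname{diag}(\cosh\psi)$ is SDD, has an entrywise nonnegative inverse, and satisfies

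$$\mathcal J^{-1}(s\cosh\psi)=\mathbf 1. \tag{3.2}$$

Differentiating (3.1) therefore gives $\|\mathrm d\psi_s/\mathrm d\log s\|_\infty\leqslant1$.

Suppose that $\|\psi-\psi_s\|_\infty\leqslant h\leqslant1/2$. The remainder in the linearization of $\sinh$ at $\psi$ is bounded componentwise by

$$(\mathrm e^h-1-h)\cosh\psi\leqslant0.3h\cosh\psi.$$

By (3.2), a Newton step computed with maximum-norm error at most $h/5$ ends within $h/2$ of $\psi_s$.

At $s=4K\Theta$, the zero vector is within $1/4$ of $\psi_s$. We keep this accuracy by alternately decreasing $\log s$ by at most $1/4$ and taking one Newton step. After $O(K)$ steps we reach $s=K\Theta/\sinh K$. For this value,

$$\phi^\circ=\psi_s/K\in[-1,1]^n,\qquad \mu^\circ=v-L\phi^\circ=\Theta\,\frac{\sinh(K\phi^\circ)}{\sinh K}.$$

The numbers $\phi_j^\circ$ and $\mu_j^\circ$ have the same sign, and $|\phi_j^\circ|\leqslant1/2$ implies $|\mu_j^\circ|\leqslant1$. Hence $\phi_j^\circ\mu_j^\circ\geqslant\frac12|\mu_j^\circ|-\frac12$.

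Another $O(K)$ Newton steps, followed by clipping to $[-1,1]$, give $\phi$ with $\|\phi-\phi^\circ\|_\infty\leqslant1/(5\Theta)$. Then $|\mu_j-\mu_j^\circ|\leqslant1/5$ and $|\phi_j\mu_j-\phi_j^\circ\mu_j^\circ|\leqslant2/5$, which proves (2.4).

All matrices, their inverses and the right-hand sides above have norms at most $(2n\kappa)^{O(1)}$. Thus the stated accuracy suffices. □

**Lemma 3.2.** *Under the assumptions of Section 2, $\kappa(P)=O(\kappa)$ and*

$$\|I-\alpha P^{-1}(I-\mathrm i\omega\Phi)A\|_P\leqslant\bigl(1-(800C^3)^{-2}\bigr)^{1/2}.$$

*Proof.* For an edge $j<l$, put $\sigma=-\operatorname{sign}\widehat m_{jl}$, $x^-=x_j-\sigma x_l$ and $x^+=(x_j+\sigma x_l)/2$. With sums over the edges,

$$\|x\|_{\widehat M}^2=\sum w_{jl}|x^-|^2+\sum_j\rho_j|x_j|^2,\qquad \sum w_{jl}(\phi_j-\phi_l)^2|x^+|^2\leqslant\|x\|_\Gamma^2.$$

We have the product rules

$$(\Phi x)^-=(\phi_j-\phi_l)x^++\tfrac12(\phi_j+\phi_l)x^-,\qquad \bar y_jx_j-\bar y_lx_l=\overline{y^-}x^++\overline{y^+}x^-.$$

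The first gives $\|\Phi x\|_{\widehat M}\leqslant\|x\|_{\widehat M}+\|x\|_\Gamma$, and hence $\|\Phi x\|_{\widehat P}\leqslant2\|x\|_{\widehat P}$.

Let $\widehat V=\operatorname{diag}(v)$. Since $v=L\phi+\mu$, summation by parts and the second rule give

$$|y^*\widehat Vx|\leqslant\|y\|_{\widehat M}\|x\|_\Gamma+\|y\|_\Gamma\|x\|_{\widehat M}+\|y\|_U\|x\|_U\leqslant\|y\|_{\widehat P}\|x\|_{\widehat P}. \tag{3.3}$$

Similarly, using (2.4) and (2.5),

$$\begin{aligned}
x^*\Phi\widehat Vx
&=\|x\|_\Gamma^2+\sum w_{jl}(\phi_j-\phi_l)\frac{\phi_j+\phi_l}{2}\bigl(|x_j|^2-|x_l|^2\bigr)+\sum_j\phi_j\mu_j|x_j|^2\\
&\geqslant\|x\|_\Gamma^2-2\|x\|_\Gamma\|x\|_{\widehat M}+\tfrac12\|x\|_U^2-\|x\|_{\widehat M}^2\\
&\geqslant\tfrac12\|x\|_{\widehat P}^2-\tfrac72\|x\|_{\widehat M}^2.
\end{aligned}$$

Write $\Omega=I-\mathrm i\omega\Phi$ and $\widehat A=X(A+tI)X=A_0+\mathrm i\widehat V$. By (2.2),

$$\operatorname{Re}x^*A_0x\geqslant\|x\|_{\widehat M}^2,\qquad |y^*A_0x|\leqslant2C\|y\|_{\widehat M}\|x\|_{\widehat M}.$$

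Consequently,

$$\begin{aligned}
\operatorname{Re}x^*\Omega\widehat Ax
&=\operatorname{Re}x^*A_0x+\omega x^*\Phi\widehat Vx+\omega\operatorname{Im}\bigl((\Phi x)^*A_0x\bigr)\\
&\geqslant\bigl(1-\tfrac72\omega\bigr)\|x\|_{\widehat M}^2+\tfrac\omega2\|x\|_{\widehat P}^2-4C\omega\|x\|_{\widehat P}\|x\|_{\widehat M}
\geqslant\tfrac\omega4\|x\|_{\widehat P}^2,
\end{aligned}$$

because $\omega(7/2+16C^2)\leqslant1$. By (3.3), the form $y^*\Omega\widehat Ax$ has $\widehat P$-norm at most $(1+2\omega)(2C+1)\leqslant4C$.

Since $X$ commutes with $\Omega$, the matrix $B_t=P^{-1/2}\Omega(A+tI)P^{-1/2}$ has Hermitian part at least $(\omega/4)I$ and norm at most $4C$. The first bound gives $\|P\|\leqslant16/\omega$. Together, the two bounds show that $B_t^{-1}$ has Hermitian part at least $\omega I/(64C^2)$. Hence

$$\frac{\omega}{64C^2}\|P^{-1}\|\leqslant\|(A+tI)^{-1}\Omega^{-1}\|\leqslant2\kappa.$$

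This proves $\kappa(P)=O(\kappa)$. It also shows that $B=P^{-1/2}\Omega AP^{-1/2}$ satisfies $\|B-B_t\|\leqslant2t\|P^{-1}\|\leqslant\omega/8$. Therefore

$$\|I-\alpha B\|^2\leqslant1-\alpha\omega/4+25C^2\alpha^2=1-(800C^3)^{-2}.\qquad\square$$

### 3.2. Matrices generated by an element family

Now let $\mathcal F$ be an arbitrary element family. Consider all Schur complements of $\mathcal F$-matrices with at most $N$ elements, the eliminated principal block being nonsingular or empty. Let $\mathcal C_N$ be the closure of this set, taken separately in each order. A matrix, or its quadratic form, is *realizable* if it lies in some $\mathcal C_N$.

If $G_a\in\mathcal C_{N_a}$ and the $R_a$ are wiring matrices, then

$$\text{every Schur complement of }\sum_aR_a^\top G_aR_a\text{ lies in }\mathcal C_{\sum_aN_a}. \tag{3.4}$$

To see this, approximate each $G_a$ by a Schur complement with its own eliminated unknowns. Products of wiring matrices are wiring matrices, successive Schur complements form a single one, and Schur complementation is continuous where the eliminated block is nonsingular.

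Let $\Sigma\subseteq\mathbb C$ be the closed convex cone generated by the values $F(x)$, with $F\in\mathcal F$ and $x\in\mathbb R^k$. If $\Sigma$ contains no line, then $\mathcal F$ is sectorial. Carathéodory's theorem gives $\Sigma\subseteq\mathcal C_2$. Thus adding a diagonal matrix with entries in $\Sigma$ to a member of $\mathcal C_N$ of order $p$ gives a member of $\mathcal C_{N+2p}$.

For $\gamma\ne0$, we call $\gamma(x_1+\cdots+x_r)^2$ an *$r$-adder* and $\gamma x_1x_2$ a *coupler*. Setting variables to zero turns an adder into any shorter one.

**Lemma 3.3.** *For every element family, the following statements hold.*

(a) *If a coupler is realizable, then so is a 3-adder.*

(b) *If a 3-adder is realizable and $\Sigma$ contains a line, then a coupler is realizable.*

(c) *If no coupler is realizable, then for each $N$ there is $c_N$ such that $|g_{12}|^2\leqslant c_N|g_{11}g_{22}|$ for all $G\in\mathcal C_N$ of order two.*

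*Proof.* (a) Identifying the variables of a coupler gives $\gamma y^2$. Eliminating $y$ from $\gamma y^2+2\gamma y(x_1+x_2+x_3)$ gives a 3-adder.

(b) Let $\pm z\in\Sigma$ with $z\ne0$. Eliminate $y$ from $w\gamma(x_1+x_2-y)^2+zy^2$ and let $w\to\infty$. The limit is $z(x_1+x_2)^2$. Now add $-zx_1^2-zx_2^2$.

(c) Otherwise there is a sequence in $\mathcal C_N$ with $g_{12}\ne0$ and $|g_{11}g_{22}|/|g_{12}|^2\to0$. Scale the two variables so that $|g_{12}|=1$ and both diagonal entries tend to zero. A subsequence converges to a coupler. □

The next lemma is the main step of the classification. Its Steps 2 and 3 are a quantitative analogue of the decomposition of relations into binary ones by Baker and Pixley [8].

**Lemma 3.4.** *Let $r\in\{1,2\}$. If no $(r+1)$-adder is realizable from an element family $\mathcal F$, then $\mathcal F$ has width at most $r$.*

*Proof.* No 3-adder is realizable, and hence no coupler is. The cone $\Sigma$ is not a real linear subspace, since otherwise we could cancel the diagonal of a nondiagonal $2\times2$ principal submatrix of an element and obtain a coupler. After rotating the family, we may therefore assume that

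$$\Sigma=\{0\}\cup\{z:|\arg z|\leqslant\beta\},\qquad 0\leqslant\beta\leqslant\pi/2.$$

For a complex symmetric $G$ we have $x^*Gx=G(\operatorname{Re}x)+G(\operatorname{Im}x)$. If $G_0$ is a Schur complement of $G$, then

$$y^*G_0y=x^*Gx, \tag{3.5}$$

where $x$ extends $y$ and $Gx$ vanishes on the eliminated indices. Thus $x^*Gx\in\Sigma$ for every realizable $G$ and every $x$.

In Steps 1–4, let $G=H+\mathrm iS\in\mathcal C_N$ have order $p$, with $H\succ0$. All vectors are real. The letter $c$ denotes constants that depend only on $\mathcal F$, $N$ and $p$.

*Step 1: Bounds on rows.* We claim that

$$|x^\top Gy|^2\leqslant cH(x)H(y)\quad\text{whenever }x,y\text{ have disjoint supports}. \tag{3.6}$$

We also claim that there is a real diagonal $E$ such that $G'=G-\mathrm iE$ belongs to $\mathcal C_{N+2p}$ and

$$|(G'x)_j|^2\leqslant c\,h_{jj}H(x)\quad\text{for all }x\text{ and }j. \tag{3.7}$$

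If $\beta<\pi/2$, then $\pm S\preceq(\tan\beta)H$, and both claims hold with $E=0$.

Let $\beta=\pi/2$. For disjointly supported $x,y$, the matrix $R=[x\ \ y]$ is a wiring matrix. Since $\mathrm i\mathbb R\subseteq\Sigma$, we can cancel the imaginary parts of the diagonal of $R^\top GR$ within $\mathcal C_{N+4}$. Lemma 3.3(c) then gives (3.6).

In particular, on the hyperplane $x_j=0$, the functional $x\mapsto(Sx)_j$ has norm at most $\sqrt{c\,h_{jj}}$ with respect to $\|\cdot\|_H$. Extend it to $\mathbb R^p$ with the same norm. The extension has the form $(Sx)_j-E_{jj}x_j$. Together with $(Hx)_j^2\leqslant h_{jj}H(x)$, this proves (3.7).

*Step 2: Removing one variable.* Put

$$H_j(x)=H(x)-(Hx)_j^2/h_{jj},$$

the minimum of $H$ over the $j$th variable. We claim that

$$H\preceq c\sum_{j=1}^pH_j\qquad\text{if }p\geqslant r+1. \tag{3.8}$$

Suppose not. After diagonal scaling, there is a sequence of matrices $G\in\mathcal C_N$ and vectors $x$ with $h_{jj}=1$, $H(x)=1$ and $H_j(x)\to0$ for every $j$. After changing signs, $(Hx)_j\to1$ for every $j$.

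In the inner product defined by $H$, each coordinate vector is then a unit vector whose distance from $x$ tends to zero. Hence $H\to\mathbf 1\mathbf 1^\top$. By (3.7), the matrices $G'$ are bounded, and every limit point annihilates all vectors orthogonal to $\mathbf 1$. Such a limit point is symmetric and has real part $\mathbf 1\mathbf 1^\top$, so it equals $\gamma\mathbf 1\mathbf 1^\top$ with $\operatorname{Re}\gamma=1$. It lies in the closed set $\mathcal C_{N+2p}$. This is a $p$-adder, a contradiction.

*Step 3: Decomposing the real part.* We prove by induction on $p\geqslant r$, for all $N$ at once, that

$$H\preceq c\sum_{|J|=r}H^{[J]}. \tag{3.9}$$

The case $p=r$ is immediate. For $p>r$, let $G_j\in\mathcal C_{N+2p}$ be obtained by eliminating the $j$th variable from $G'$. Its quadratic form is

$$G'(x)-(G'x)_j^2/g'_{jj},$$

whatever the value of $x_j$. Choose $x_j$ to minimize $H$. Then (3.7) and $|g'_{jj}|\geqslant h_{jj}$ give $\operatorname{Re}G_j\preceq cH_j$. By (3.5), also $H_j\preceq\operatorname{Re}G_j$. The induction hypothesis yields

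$$H_j\preceq\operatorname{Re}G_j\preceq c\sum_{|J|=r,\ j\notin J}(\operatorname{Re}G_j)^{[J]}\preceq c\sum_{|J|=r,\ j\notin J}H^{[J]}.$$

Summing over $j$ and using (3.8) proves (3.9). Since no 3-adder is realizable, (3.9) holds with pairs $J$ for either value of $r$, provided $p\geqslant2$.

*Step 4: Decomposing the imaginary part.* Let $p\geqslant2$. We show that some real diagonal $D$ satisfies

$$\pm(S-D)\preceq cH. \tag{3.10}$$

This assertion is invariant under nonsingular real diagonal scaling. We may thus assume that $H^{-1}$ is the Gram matrix of unit vectors $\xi_1,\ldots,\xi_p$.

Following Bang [9], choose their signs to maximize the length of $\xi=\sum_j\xi_j$. Then $\|\xi-2\xi_j\|\leqslant\|\xi\|$ gives $\xi^\top\xi_j\geqslant1$. Since $\|\xi\|\leqslant p$, it follows that $\|\xi_j+\xi_l\|\geqslant2/p$. Inverting the principal blocks of $H^{-1}$ of orders one and two gives

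$$H^{[\{j\}]}(x)=x_j^2,\qquad H^{[\{j,l\}]}(x)=\frac{(x_j-x_l)^2}{\|\xi_j-\xi_l\|^2}+\frac{(x_j+x_l)^2}{\|\xi_j+\xi_l\|^2}.$$

By (3.9) for pairs, we obtain $c^{-1}Q\preceq H\preceq cQ$, where

$$Q(x)=\sum_jx_j^2+\sum_{j<l}\frac{(x_j-x_l)^2}{\|\xi_j-\xi_l\|^2}.$$

Put $D=\operatorname{diag}(S\mathbf 1)$ and $S_0=S-D$, so that $S_0\mathbf 1=0$. Write $\mathbf 1_J$ for the indicator of $J$. For nonempty sets $J\subseteq J'$,

$$\mathbf 1_J^\top S_0\mathbf 1_{J'}=-\mathbf 1_J^\top S(\mathbf 1-\mathbf 1_{J'}),\qquad Q(\mathbf 1-\mathbf 1_{J'})\leqslant p\,Q(\mathbf 1_{J'}).$$

Hence (3.6) gives

$$|\mathbf 1_J^\top S_0\mathbf 1_{J'}|^2\leqslant c\,Q(\mathbf 1_J)Q(\mathbf 1_{J'}). \tag{3.11}$$

Any $x$ can be written as $(\min_jx_j)\mathbf 1+\sum_a\delta_a\mathbf 1_{J_a}$. Here the $J_a$ are fewer than $p$ nested upper level sets, and the $\delta_a$ are the gaps between consecutive values of $x$. We have $\delta_a^2\leqslant2\|x\|^2$, and $\delta_a\leqslant|x_j-x_l|$ whenever $J_a$ separates $j$ from $l$. Therefore $\delta_a^2Q(\mathbf 1_{J_a})\leqslant2p\,Q(x)$. Expanding $S_0(x)$ and applying (3.11) gives $|S_0(x)|\leqslant cQ(x)$. This proves (3.10).

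*Step 5: Returning to the elements.* Let $F=H+\mathrm iS\in\mathcal F$ and $\eta>0$. Since $1\in\Sigma$, we have $F+\eta I\in\mathcal C_{1+2k}$. So (3.9) and (3.10) apply to $F+\eta I$, with constants independent of $F$ and $\eta$. They give (1.3) for $F+\eta I$, with

$$M_\eta=\binom kr^{-1}\sum_{|J|=r}(H+\eta I)^{[J]}$$

and some diagonal $D_\eta$. For fixed $F$, the matrix $D_\eta$ and every summand of $M_\eta$ remain bounded as $\eta\to0$. Passing to a convergent subsequence proves (1.3) for $F$. □

### 3.3. The classification theorems

**Theorem 3.1.** *For an element family $\mathcal F$ as in Definition 1.1, the following statements are equivalent.*

(a) *The family is sectorial or has width at most two.*

(b) *There is $q<1$ such that every nonsingular $\mathcal F$-matrix $A$ admits a complex diagonal $\Omega$ and a real SPD matrix $P$, coupling only unknowns that share an element, with*

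$$\|I-P^{-1}\Omega A\|_P\leqslant q.$$

(c) *There is $q<1$ such that every nonsingular $\mathcal F$-matrix $A$ admits complex diagonal $\Omega_1,\Omega_2$ and a Hermitian positive definite $P$, possibly dense, with*

$$\|I-P^{-1}\Omega_1A\Omega_2\|_P\leqslant q.$$

(d) *No coupler is realizable.*

*Proof.* (a)⇒(b). At width at most two, use Lemmas 3.1 and 3.2. In the sectorial case, write $\mathrm e^{-\mathrm i\theta}A=W+\mathrm iT$ with $\pm T\preceq CW$. Then $\ker W\subseteq\ker A$, so $W$ is SPD. The choices $P=W$ and $\Omega=\mathrm e^{-\mathrm i\theta}I/(1+C^2)$ give $q=C/\sqrt{1+C^2}$.

(b)⇒(c) is immediate.

(c)⇒(d). Put $B=P^{-1/2}\Omega_1A\Omega_2P^{-1/2}$. From $\|I-B\|\leqslant q$ we get $\|B^{-1}\|\leqslant(1-q)^{-1}$ and $B+B^*\succeq B^*B$. The latter inequality says that $B^{-1}$ has Hermitian part at least $I/2$. Thus $Z=(\Omega_1A\Omega_2)^{-1}$ satisfies

$$|z_{12}z_{21}|\leqslant\frac{(P^{-1})_{11}(P^{-1})_{22}}{(1-q)^2}\leqslant\frac{4|z_{11}z_{22}|}{(1-q)^2}.$$

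The inequality between the outer terms is unchanged by diagonal scalings, so it also holds for $A^{-1}$.

If a coupler were realizable, there would be $\mathcal F$-matrices whose Schur complements of order two tend to it. These matrices are eventually nonsingular. The corresponding blocks of their inverses tend to a matrix with zero diagonal and nonzero off-diagonal entries. This contradicts the inequality.

(d)⇒(a). If (a) fails, then $\Sigma$ contains a line, and a 3-adder is realizable by Lemma 3.4. Lemma 3.3(b) gives a coupler. □

**Corollary 3.1.** *An element family has width three if and only if a 3-adder is realizable.*

*Proof.* One direction is Lemma 3.4. Conversely, if the width is at most two, it remains so after we adjoin the elements $\pm\mathrm i\mathrm e^{\mathrm i\theta}x_1^2$. By Theorem 3.1 and Lemma 3.3(b), the enlarged family realizes no 3-adder. □

We use the following published results for the complexity statement.

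* An SDD system with $\ell$ nonzero entries can be solved to relative energy-norm error $\delta$ in expected time $\ell\log^{O(1)}(2\ell)\log(2/\delta)$ [25].
* A semialgebraic family of nonempty sets, indexed by $\tau>0$, has a semialgebraic selection [17, Chapter 6].
* A semialgebraic real function of $\tau>0$ is bounded in modulus by a fixed power of $1/\tau$ for all small $\tau$ [10, Section 2.6].

We say that a class of nonsingular real systems *reduces to $\mathcal F$* if there is a constant $c$ with the following property. Let $By=f$ be a system in the class with $\ell$ nonzero matrix entries. Given $\kappa\geqslant\kappa(B)$ and $\varepsilon$, put $\Lambda=2\ell\kappa/\varepsilon$. Then one can construct a system $Ax=b$ such that:

1. $A$ is an $\mathcal F$-matrix with $O(\ell)$ elements and $\kappa(A)\leqslant\Lambda^c$;
2. the real parts of the leading components of any $\Lambda^{-c}$-solution form an $\varepsilon$-solution of $By=f$.

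The construction may use $O(\ell)$ operations and one evaluation of a fixed semialgebraic function of one variable, which we count as one operation.

**Theorem 3.2.** *Let $\mathcal F$ be an element family. In the upper bounds, assume that $A$ is given in the form (1.2) and satisfies (2.1).*

(a) *If $\mathcal F$ has width one, the VRS method has diagonal $P$ and finds an $\varepsilon$-solution in $O(m\log(2\kappa/\varepsilon))$ operations.*

(b) *If $\mathcal F$ has width two, an $\varepsilon$-solution can be found with $O(\log^2(2n\kappa)+\log(1/\varepsilon))$ SDD solves, in expected total time*

$$m\log^{O(1)}(2m\kappa/\varepsilon).$$

*If $\mathcal F$ is also semialgebraic, then the class of nonsingular SDD systems reduces to $\mathcal F$.*

(c) *If $\mathcal F$ is semialgebraic and has width three, then the class of all nonsingular real systems reduces to $\mathcal F$.*

*Proof.* By Lemma 3.2, $O(\log(2\kappa/\varepsilon))$ steps of (2.3) give an $\varepsilon$-solution. At width one, $M$ is diagonal and $L=0$. We may then take $u_j=2/(m_{jj}+t)$ and $\phi_j=\operatorname{sign}v_j$. This proves (a).

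At width two, let $q$ be the bound in Lemma 3.2. The exact correction in (2.3) has $P$-norm at most twice that of the current error. Computing it with relative error $(1-q)/4$ therefore leaves a contraction factor of at most $(1+q)/2$. The upper bound in (b) follows from Lemma 3.1 and [25].

It remains to prove the reductions. Let $r\in\{2,3\}$ be the width. By Lemma 3.4, some $\mathcal C_N$ contains the matrix $\gamma\mathbf 1\mathbf 1^\top$ of order $r$, with $|\gamma|=1$. An approximating $\mathcal F$-matrix has at most $kN$ eliminated unknowns, since its eliminated block is nonsingular. We may therefore fix its order and its number of elements.

For each $\tau>0$, consider the data $(F_a,R_a)$ for which the Schur complement exists and is within $\tau$ of $\gamma\mathbf 1\mathbf 1^\top$. These sets are nonempty and form a semialgebraic family. A semialgebraic selection gives $\mathcal F$-matrices $G_\tau$ of fixed size. For small $\tau$, both $G_\tau$ and the inverse of its eliminated block have norm at most $\tau^{-O(1)}$.

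Scale $By=f$ so that the largest entry of $B$ has modulus one. Then $\|B\|\leqslant\ell$ and $\|B^{-1}\|\leqslant\kappa$. We construct a real matrix $Y$ and a vector $g$. The matrix has at most $2\ell$ rows, each with at most $r$ nonzero entries, all of modulus at most one.

If $r=2$ and $B$ is SDD, use

$$B(y)=\sum_{j<l}|b_{jl}|\bigl(y_j+\operatorname{sign}(b_{jl})y_l\bigr)^2+\sum_j\Bigl(b_{jj}-\sum_{l\ne j}|b_{jl}|\Bigr)y_j^2$$

to write $B=Y^\top Y$, and put $g=f$.

If $r=3$, let $l_1,\ldots,l_d$ be the nonzero positions in row $j$ of $B$. Replace that equation by

$$s_{j,a}-s_{j,a-1}-b_{jl_a}y_{l_a}=0\quad(1\leqslant a\leqslant d),\qquad s_{j,d}=f_j,$$

where $s_{j,0}=0$. This gives a square system $Y(y,s)=(0,f)$. For any right-hand side, summing the equations of each row determines $By$, and $s$ then follows by summation. Hence $\|Y^{-1}\|\leqslant\Lambda^{O(1)}$. Put $g=Y^\top(0,f)$.

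In both cases, $Z=Y^\top Y$ satisfies $\|Z\|,\|Z^{-1}\|\leqslant\Lambda^{O(1)}$. Also $\|g\|\leqslant\Lambda^{O(1)}\|f\|$, and the leading components of $Z^{-1}g$ are $B^{-1}f$.

For each row of $Y$, take a copy of $G_\tau$ with its own eliminated unknowns. Substitute the terms of the row's linear form for the $r$ retained variables, using zero for missing terms. This is a wiring. The sum of the copies is an $\mathcal F$-matrix $A$ with $O(\ell)$ elements, and its Schur complement is

$$\gamma Z+\Delta,\qquad \|\Delta\|\leqslant6\ell\tau.$$

Put $b=(\gamma g,0)$ and $\tau=\Lambda^{-c_1}$, with $c_1$ a sufficiently large integer constant. Then $\|(\gamma Z+\Delta)^{-1}\|\leqslant2\|Z^{-1}\|$, and the retained part of $A^{-1}b$ is within $\varepsilon\|f\|/(2\ell)$ of $Z^{-1}g$.

The block inverse formula gives $\|A\|,\|A^{-1}\|\leqslant\Lambda^{O(1)}$. For large enough $c$, every $\Lambda^{-c}$-solution is therefore within $\varepsilon\|f\|/(2\ell)$ of $A^{-1}b$. Since $\|B\|\leqslant\ell$, its leading components have residual at most $\varepsilon\|f\|$ in $By=f$. Taking real parts does not increase this residual. □

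Thus a nearly linear time solver for a single semialgebraic family of width three would give one for all sparse systems. Unless such a general solver exists, (1.3) is necessary and sufficient for nearly linear time among semialgebraic families.

## 4. Test problems

The following examples are worked analytically. We report no numerical experiments.

**Example 4.1** (alternating current networks). Let $\{0\}\ne\mathcal E\subseteq\mathcal S\subseteq\mathbb C$ be closed convex cones. Take the branch elements $y(x_1-x_2)^2$ with $y\in\mathcal E$, and the shunt elements $zx_1^2$ with $z\in\mathcal S$. This family is semialgebraic. It has width at most two exactly when

$$\mathcal S\cap(-\mathcal E)=\{0\}. \tag{4.1}$$

If (4.1) holds, rotate $\mathcal S$ into the form $|\arg z|\leqslant\beta$ with $\beta\leqslant\pi/2$. Then $\mathcal E$ contains no nonzero purely imaginary number. Since it is closed, $|\operatorname{Im}y|\leqslant C\operatorname{Re}y$ on $\mathcal E$, which gives (1.3). If (4.1) fails, two shunts cancel the diagonal of a branch and produce a coupler. The width is then three, by Lemma 3.3(a) and Corollary 3.1.

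Both test problems of [21] satisfy (4.1). In the first, both cones are the first quadrant. In the second, $\mathcal E$ is generated by $1+\mathrm i$, and $\mathcal S$ by $1+\mathrm i$ and $-50+400\mathrm i$.

The choice $\mathcal E=[0,\infty)$, $\mathcal S=\{z:\operatorname{Re}z\geqslant0\}$ gives graph Laplacians with imaginary potentials of either sign. This family satisfies (4.1), although it is not sectorial.

**Example 4.2** (diagonal dominance). For $\vartheta\geqslant0$, let $\mathcal F_\vartheta$ consist of all complex symmetric matrices of order two with

$$\operatorname{Re}f_{11},\ \operatorname{Re}f_{22}\geqslant\vartheta|f_{12}|.$$

Let $\vartheta\geqslant1$ and write $f_{12}=w\mathrm e^{\mathrm i\chi}$ with $w\geqslant0$. For a suitable $D_F$,

$$H\succeq w\begin{pmatrix}1&\cos\chi\\ \cos\chi&1\end{pmatrix},\qquad S-D_F=w\sin\chi\begin{pmatrix}\cos\chi&1\\1&\cos\chi\end{pmatrix}.$$

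Comparing on the common eigenvectors $(1,\pm1)$ of the two displayed matrices gives (1.3), with $M_F=H$ and $C=1$.

For $\vartheta<1$, the element with diagonal entries $\vartheta$ and off-diagonal entries $1$ is real and indefinite. Then $\mathbb R\subseteq\Sigma$, and a coupler is realizable.

So the threshold is exactly $\vartheta=1$. Every complex symmetric diagonally dominant matrix becomes an $\mathcal F_1$-matrix after a diagonal unitary congruence makes its diagonal nonnegative.

**Example 4.3** (linear finite elements). Take a nonempty set of triangles, with element forms $\int_\triangle|\nabla u|^2$, where $u$ is the linear function with vertex values $x_1,x_2,x_3$. The family has width at most two exactly when the largest angles stay bounded away from $\pi$.

Under this condition, $|\nabla u|^2$ is uniformly comparable to the sum of the squared difference quotients along the two sides enclosing the largest angle. This gives (1.3). Conversely, an element scaled to unit diagonal is the Gram matrix of the unit normals to its sides. When the largest angle tends to $\pi$, these normals become parallel up to sign, and a 3-adder is realizable.

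The family of all triangles is therefore sectorial and has width three. Now adjoin the lumped mass terms $\pm\mathrm ix_1^2$. Under the maximum angle condition, the width stays at most two. Without it, the family is neither sectorial nor of width at most two, so Theorem 3.1 rules out uniform contraction for every choice of diagonal multipliers.

## 5. Conclusions

For element families of fixed order under arbitrary real wirings, uniform contraction with diagonal multipliers is possible exactly for sectorial families and families of width at most two. For semialgebraic families in exact arithmetic, the width distinguishes three cases: a diagonal iteration suffices, the systems are equivalent to SDD systems up to logarithmic factors, or they are as hard as general sparse systems. The constants of the VRS method have not been optimized, and its practical performance has not been tested. Nonsymmetric elements and wirings restricted to geometric meshes are not classified here.
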